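# Trading Depth for Width: On the Robustness of Shallow CountSketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A `CountSketch` of depth $\ell$ and width $b$ stores $d=\ell b$ counters and touches $\ell$ of them per update. Known guarantees for $m$ adaptive queries require depth about $\sqrt m$. We ask whether width can take the place of depth. We study $\ell_2$-heavy hitters of vectors in the unit ball, at a constant threshold. At the optimal size $d\approx\sqrt m$, we show that depth $m^{1/4}$ is necessary and sufficient, up to logarithmic factors. For all depths from polylogarithmic up to $\sqrt d$, the best estimator survives $d\cdot\exp(\Theta(\sqrt{\ln d\,\ln\ell}))$ queries. The guarantee uses the unmodified sketch with a new stateless estimator. The attack applies to every estimator.

## 1 Introduction

When one sketching map is reused, each answer reveals something about its randomness, and later inputs can exploit what was revealed. Protection against such *adaptive* inputs is usually priced in space. We study its price in update time.

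`CountSketch` [1] has $\ell$ rows of $b$ buckets. Row $r$ has random hash functions $h_r:[n]\to[b]$ and $s_r:[n]\to\{\pm1\}$. The sketch of $v\in\mathbb R^n$ consists of the $d=\ell b$ sums
$$c_{r,\beta}(v)=\sum_{j:\,h_r(j)=\beta}s_r(j)\,v[j].$$
The *width* $b$ costs only memory. The *depth* $\ell$ is paid on every update, and the appeal of the sketch is that logarithmic depth suffices for non-adaptive inputs.

Robust versions lose this feature. Cohen, Lyu, Nelson, Sarlós, Shechner and Stemmer [2], improving on [3], answer $\widetilde\Omega(\ell^2)$ adaptive queries for $k$ heavy hitters, using a variant of the sketch with $b=\Theta(k)$. At that width, $O(\ell^2)$ queries to any correct estimator suffice to build an input whose sketch is biased [4]. Neither result says what a much wider sketch can do.

**Question.** *Can width substitute for depth? How many adaptive queries can a shallow `CountSketch` survive?*

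We use the following game. Let $k\ge2$ and $\varepsilon=1/\sqrt k$. The hash functions are drawn once. In round $t\in[m]$:

- The analyst, who has seen all earlier outputs, chooses $v_t$ with $\|v_t\|_2\le1$.
- The estimator, which knows the hash functions, receives the sketch of $v_t$ and outputs at most $4k$ keys. The output is *correct* if it contains every $j$ with $|v_t[j]|\ge\varepsilon$.

The *lifetime* $m^*(\ell,b)$ is the largest $m$ for which some estimator is correct in all $m$ rounds with probability at least $2/3$, against every analyst. Estimators may be randomized, stateful and computationally unbounded.

### 1.1 Our Contributions

In this overview $k$ is constant and $d^3\le n\le d^{O(1)}$.

1. We give an attack that defeats every estimator in $\widetilde O\big(d\,(\ell+1)^J d^{1/(J+1)}\big)$ queries, for the best integer $J\ge0$ (Theorem 6.1).
2. We give a stateless estimator that survives $\widetilde\Omega(d\ell^2)$ queries when $\ell\le b$. When $\ell\le\sqrt b$, it survives $\min_{J\ge1}d\,\ell^Jb^{1/(2J)}$ queries, up to a polylogarithmic loss in the depth (Theorem 4.1).

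Together these give the following answer.

**Theorem 1.1.** *Let $k$ be constant, $d^3\le n\le d^{O(1)}$, and $\ln^C d\le\ell\le b$ for a large constant $C$.*

1. *$m^*(\ell,b)=\widetilde O(d^2)$, and $m^*(\ell,b)=\widetilde\Omega(d^2)$ if and only if $\ell=\widetilde\Omega(\sqrt d)$. So at the optimal size $\widetilde\Theta(\sqrt m)$, the least possible depth is $\widetilde\Theta(m^{1/4})$.*
2. *$m^*(\ell,b)=d\cdot\exp\big(c\sqrt{\ln d\,\ln\ell}\big)$ with $c=\Theta(1)$. If $\ln\ell$ is $\omega(\ln\ln d)$ and $o(\ln d)$, then $\sqrt2-o(1)\le c\le2+o(1)$.*

Thus the depth needed for $d^{1+\gamma}$ queries is $d^{\Theta(\gamma^2)}$. At polylogarithmic depth, no estimator gets beyond $d^{1+o(1)}$ queries. The table shows the exponent of $d$ in each bound when $\ell=d^\alpha$.

| $\alpha$ | The guarantee $\ell^2$ of [2] | Our estimator | Our attack |
|---|---|---|---|
| $1/2$ | $1$ | $2$ | $2$ |
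| $1/3$ | $2/3$ | $5/3$ | $11/6$ |
| $1/5$ | $2/5$ | $8/5$ | $17/10$ |
| small | $2\alpha$ | $\approx1+\sqrt{2\alpha}$ | $\approx1+2\sqrt\alpha$ |

**Remark 1.2 (scope).** We do not determine the constant $c$. Unlike the estimator of [2], ours assumes fully random hashing and a known bound on the norm, and its dependence on $k$ is not optimized. The norm bound only strengthens the attack, since every key that must be reported in our game is a heavy hitter in the sense of [2].

#### 1.1.1 Our attack on shallow sketches

Hardt and Woodruff [5] attacked linear sketches by searching for the kernel. Cohen and Stemmer [7], building on [6], break every linear norm sketch in $\widetilde O(d^2)$ queries. Correct answers must correlate with Gaussian noise in the query, and they feed this correlation to an online learner. We follow the same outline, and our case $J=0$ is the analogous bound for heavy hitters.

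The gain comes from sparsity. We cancel the $\ell$ buckets of a target key using keys that collide with it. We then cancel the other buckets of those keys using a second pool of keys, and so on. Each step multiplies the $\ell_1$ norm by about $\ell$ and shrinks the $\ell_2$ norm. A vector of $\ell_1$ norm $B$ on a pool of $P$ keys can be learned in about $PB^2$ queries, and balancing the pools gives the bound.

#### 1.1.2 Our robust estimator

The unit of privacy is a whole sketch in [3] and a bucket in [2]. At our query counts, the analyst can learn many members of every bucket. We therefore track the hash value of one key in one row, and let some of these values become known. This is individual privacy accounting [10], which was applied per key to cardinality sketches in [11].

The estimator is a cascade of estimate-and-subtract steps, as used in sparse recovery [14]. Here the purpose of the cascade is secrecy. A bucket at level $i$ affects the output with weight about $\ell^{-i}$, so the analyst learns only about $\Delta_i=m/(b\ell^{2i})$ of its members. The deepest level stays secret and has error about $1/\sqrt b$. Level $i$ multiplies the error by $\Delta_i$, so we can afford $\prod_i\Delta_i\approx\sqrt b$.

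**First challenge.** The weight $\ell^{-i}$ is valid only if few chains of collisions join a bucket to the output, and the analyst influences which keys take part. We list each key just before its hash values can be learned, and count chains by list position.

**Second challenge.** Secrecy needs low sensitivity, which needs accuracy and few chains, which in turn need secrecy. We break this circle with a Lipschitz extension, a device familiar from graph privacy [13]. It appears only in the analysis.

#### 1.1.3 Other routes to robustness

In the streaming model, where an algorithm may draw new randomness as the stream proceeds, polylogarithmic space suffices for robust $\ell_2$ estimation [8]. That approach does not apply to queries against a fixed map. For a fixed map, [9] estimates norms to relative error $\varepsilon$ with $\widetilde O(\sqrt m/\varepsilon+1/\varepsilon^2)$ measurements, but the measurements are dense. We know of no earlier fixed sketch for our problem in which a key touches polynomially fewer than $\sqrt m$ counters.

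## 2 Preliminaries

A *cell* is a pair $e=(r,j)$, and its value is $\rho_e=(h_r(j),s_r(j))$. The values are independent and uniform over $2b$ possibilities, and $\rho$ denotes all of them. Distinct keys $j,j'$ *collide* in row $r$ if $h_r(j)=h_r(j')$. We use the following standard facts.

- **Chernoff.** If $X$ is binomial and $a\ge6\,\mathbb EX$, then $\Pr[X\ge a]\le2^{-a}$.
- **Doob.** For an event $\mathcal B$ and a filtration $(\mathcal G_j)$, $\Pr[\max_j\Pr[\mathcal B\mid\mathcal G_j]>a]\le\Pr[\mathcal B]/a$.
- **Freedman [16].** Let $M$ be a sum of martingale differences bounded by $B$, with total conditional variance $V$. Then $\Pr[|M|\ge a,\ V\le V_0]\le2\exp\big(-a^2/(2V_0+2Ba/3)\big)$.
- **Matrix Chernoff [17].** Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mathbb ES=\mu I$. Then $S\succeq\mu I/2$ except with probability $d\,e^{-\mu/(8B)}$.
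- **Online learning [18, Section 2].** Let $\mathcal X\subset\mathbb R^P$ be closed, convex and contained in the $\ell_1$ ball of radius $B$. For each $\zeta>0$, an online algorithm chooses $x_t\in\mathcal X$ before seeing the loss vector $f_t$, so that for every $x^*\in\mathcal X$,
$$\sum_t\langle f_t,x_t-x^*\rangle\le O\Big(\frac{B^2\ln P}{\zeta}+\zeta\sum_t\|f_t\|_\infty^2\Big).\tag{1}$$

## 3 Cascade Estimators

A cascade uses disjoint sets of rows $R_1,\dots,R_L$, each of a size $g$ divisible by $4$, and thresholds $\theta_0,\dots,\theta_{L-1}$. The *trimmed mean* of $g$ numbers is the average of their middle half. Let $\operatorname{shrink}_\theta(z)=\operatorname{sgn}(z)\max\{|z|-\theta,0\}$.

> **Cascade.** Set $x_L=0$. For $i=L,\dots,1$ and every key $j$, compute
> $$y_r[j]=x_i[j]+s_r(j)\,c_{r,h_r(j)}(v-x_i)\qquad(r\in R_i),$$
> $$x_{i-1}[j]=\operatorname{shrink}_{2\theta_{i-1}}\big(\text{trimmed mean of }(y_r[j])_{r\in R_i}\big).$$
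> Return $x_0$.

By linearity, this needs only the sketch of $v$. The residual $w_i=v-x_i$ depends only on $v$ and on the rows in $R_{i+1},\dots,R_L$. For $r\in R_i$,
$$y_r[j]=v[j]+s_r(j)\sum_{j'\ne j:\ h_r(j')=h_r(j)}s_r(j')\,w_i[j'].\tag{2}$$

### 3.1 Good randomness

For $0\le i<L$, let $S_i=\{j:|v[j]|>\theta_i\}$. Define weights by $W_0=\mathbf 1_{S_0}$ and
$$W_i[j']=\mathbf 1\{j'\in S_i\}\sum_{r\in R_i}\ \sum_{j\ne j':\ h_r(j)=h_r(j')}W_{i-1}[j].$$

**Definition 3.1.** Fix an integer $q\ge2$. Level $i\in[L]$ is *accurate* if, for every key $j$, at most $g/4$ rows $r\in R_i$ have $|y_r[j]-v[j]|>\theta_{i-1}$. It is *spread* if
$$\sum_{j:\,h_r(j)=\beta}W_{i-1}[j]\le q^{4i-2}\qquad\text{for all }r\in R_i,\ \beta\in[b].$$
We call $\rho$ *good for $v$* if all levels are accurate and spread.

**Lemma 3.2.** *If level $i+1$ is accurate, then $x_i$ is supported on $S_i$, and $|w_i[j]|\le\min\{|v[j]|,3\theta_i\}$ for all $j$.*

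*Proof.* The trimmed mean is within $\theta_i$ of $v[j]$. Shrinking moves it by at most $2\theta_i$. The result is either zero, or has the sign of $v[j]$ and magnitude at most $|v[j]|-\theta_i$. ∎

### 3.2 Sensitivity

Let $\kappa_i=(2q^4/g)^i$, and define
$$\operatorname{dist}_v(\rho,\rho')=\sum_{i=1}^L\kappa_i\sum_{r\in R_i}\ \sum_{j:\ \rho_{r,j}\ne\rho'_{r,j}}|v[j]|.$$

**Lemma 3.3.** *If $\rho$ and $\rho'$ are good for $v$, then their outputs satisfy $\|x_0-x_0'\|_1\le\operatorname{dist}_v(\rho,\rho')$.*

*Proof.* Let $a_i[j]=|x_i[j]-x_i'[j]|$. Then $a_L=0$, and for $i<L$ the vector $a_i$ is supported on $S_i$. Using the weights of $\rho$, put $D_i=\sum_jW_i[j]a_i[j]$ for $i<L$, and $D_L=0$. We must bound $D_0$.

Fix $i$ and $j\in S_{i-1}$. Clipping the values $y_r[j]$ and $y'_r[j]$ to $v[j]\pm\theta_{i-1}$ changes neither trimmed mean. Sorting is a contraction in $\ell_1$, so $a_{i-1}[j]$ is at most $2/g$ times the sum over $r\in R_i$ of the clipped differences.

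If cell $(r,j)$ differs, the clipped difference is at most $2\theta_{i-1}\le2|v[j]|$. Otherwise let $\beta=h_r(j)$. Both residuals are bounded entrywise by $|v|$, so by (2) the difference is at most
$$\sum_{j'\ne j:\ h_r(j')=\beta}a_i[j']+\sum_{j':\ \rho_{r,j'}\ne\rho'_{r,j'}}|v[j']|\big(\mathbf 1\{h_r(j')=\beta\}+\mathbf 1\{h'_r(j')=\beta\}\big).$$
Multiply by $W_{i-1}[j]$ and sum over $j$ and $r$. The first sum contributes at most $D_i$. Level $i$ is spread, so each differing cell $(r,j')$ contributes at most $4q^{4i-2}|v[j']|$, including its own clipped difference. Hence
$$D_{i-1}\le\frac2g\Big(D_i+q^{4i}\sum_{r\in R_i}\ \sum_{j:\ \rho_{r,j}\ne\rho'_{r,j}}|v[j]|\Big).$$
Unrolling this recursion proves the lemma. ∎

## 4 The Robust Estimator

**Theorem 4.1.** *Let $\delta\in(0,1/2)$, let $q=\lceil Ck\ln(nmd/\delta)\rceil$ for a large constant $C$, and suppose that $\tilde\ell:=\ell/q^{16}\ge1$. Assume that either*

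*(a) $\ell\le b$ and $m\le b\tilde\ell^{\,3}$, or*

*(b) $\ell\le\sqrt b$ and $m\le b^{1+1/(2J)}\,\tilde\ell^{\,J+1}$ for every integer $J\ge1$.*

*Then a stateless polynomial-time estimator returns vectors $\hat v_t$ such that, against every analyst, $\|\hat v_t-v_t\|_\infty\le\varepsilon/4$ for all $t\in[m]$ with probability at least $1-\delta$.*

The keys with $|\hat v_t[j]|\ge3\varepsilon/4$ then form a correct output. Each has $|v_t[j]|\ge\varepsilon/2$, so there are at most $4k$ of them.

The estimator returns $\hat v=x_0+\xi$, where $x_0$ is the output of the cascade and $\xi\sim N(0,q^{-2}I_n)$ is fresh noise. Its parameters are
$$g=4\Big\lfloor\frac{\ell}{4q}\Big\rfloor,\qquad\lambda=\frac g{q^9},\qquad\Delta_i=\max\Big\{1,\frac m{b\lambda^{2i}}\Big\}.$$
Note that $\lambda\ge q^5\tilde\ell$ and $q^{14}\le g\le b/q$.

In case (a) we take $L=1$, and then $\Delta_1\le\lambda$. In case (b) we take the least $L\ge1$ with $\Delta_L=1$. In both cases $L\le q$, so there are enough rows. The thresholds are
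$$\theta_0=\frac\varepsilon{16},\qquad\theta_i=\frac{30q}{\sqrt b}\prod_{p=i+1}^{L-1}(4\Delta_p)\quad(1\le i<L).$$
In particular $|S_0|\le256k\le q$. Write $\Pi=\Delta_1\cdots\Delta_{L-1}$.

**Lemma 4.2.** *We have $4^{L-1}\Pi\cdot30q/\sqrt b\le\theta_0$ and $g^{L-1}\Pi\le b/9$.*

*Proof.* For $L=1$, both follow from $b\ge q^{16}$. Otherwise we are in case (b). With $J=L-1$,
$$\Pi=(m/b)^J\lambda^{-J(J+1)}\le\sqrt b\,(\tilde\ell/\lambda)^{J(J+1)}\le\sqrt b\,q^{-10J}.$$
This gives the first inequality.

Next, $\lambda^J\le\sqrt b$. For $J=1$ this holds because $\lambda\le\ell$. For $J\ge2$, we have $\Delta_i\ge\lambda^{2(J-i)}$, so $\lambda^J\le\lambda^{J(J-1)}\le\Pi\le\sqrt b$. Therefore $g^J\Pi=q^{9J}\lambda^J\Pi\le bq^{-J}$. ∎

## 5 Proofs for the Robust Estimator

### 5.1 Proof overview of Theorem 4.1

Fix the analyst's coins. We analyze an *ideal game* in which the sensitivity bound holds unconditionally. For $j\in S_0$, let
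$$F_v(\rho)[j]=\min_{\rho'\text{ good for }v}\big(x_0'[j]+\operatorname{dist}_v(\rho,\rho')\big),$$
where $x_0'$ is the output of the cascade under $\rho'$. Set $F_v(\rho)[j]=0$ if $j\notin S_0$ or if no $\rho'$ is good.

By Lemmas 3.2 and 3.3, $F_v(\rho)=x_0$ whenever $\rho$ is good for $v$. For *every* $\rho$, changing one cell $(r,j)$ with $r\in R_i$ moves $F_v(\rho)$ by at most $\sqrt q\,\kappa_i|v[j]|$ in $\ell_2$.

In round $t$ of the ideal game, the analyst receives $F_{v_t}(\rho)+\xi_t$. With shared randomness, the two games agree up to and including the choice of the first query for which $\rho$ is not good. Lemmas 5.3 and 5.4 show that the ideal game has no such query, except with probability $2\delta/3$.

Each noise coordinate exceeds $\varepsilon/16$ in magnitude with probability at most $2e^{-q}$. So with probability $1-\delta$, all errors are at most $3\theta_0+\varepsilon/16=\varepsilon/4$, which proves the theorem.

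The rest of this section concerns the ideal game. We call a probability *negligible* if it is $O(e^{-q})$. By the choice of $q$, any $(nmd)^{O(1)}$ negligible probabilities sum to at most $\delta/3$.

### 5.2 Hidden cells

Let $\mathcal F_t$ be generated by the outputs before round $t$. It determines $v_1,\dots,v_t$. Define
$$E_t(j)=\sum_{t'<t}v_{t'}[j]^2,\qquad\tau_i=200\lambda^{2i}.$$
Then $\kappa_i^2\tau_i=200(2/q^5)^{2i}\le q^{-8}$. A cell $e=(r,j)$ with $r\in R_i$ is *hidden at round $t$* if $E_t(j)\le\tau_i$. For such a cell, let
$$\gamma_{t,e}=\sqrt{\max\{E_t(j)/\tau_i,\ 1/n\}}\le1.$$

The next lemma is a form of the observation that private data remains a nearly uniform source given the transcript [12]. A related argument appears in [9].

**Lemma 5.1.** *Outside an event $\mathcal B$ of probability at most $\eta:=e^{-q^4/2}$, the following holds for every round $t$, every cell $e$ hidden at round $t$, and every value $\omega$:*
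$$\Big|\Pr[\rho_e=\omega\mid\mathcal F_t,\rho_{-e}]-\frac1{2b}\Big|\le\frac{\gamma_{t,e}}{2b}.$$
*Here $\rho_{-e}$ denotes all the other cells.*

*Proof.* Fix $t,e,\omega$ and write $\gamma=\gamma_{t,e}$. Let $\rho'$ be $\rho$ with cell $e$ set to $\omega$, and let $z_{t'}=q\,(F_{v_{t'}}(\rho')-F_{v_{t'}}(\rho))$. The log-likelihood ratio of the observed outputs, for $\rho'$ against $\rho$, is $M-V/2$, where
$$M=\sum_{t'<t}\langle q\xi_{t'},z_{t'}\rangle,\qquad V=\sum_{t'<t}\|z_{t'}\|_2^2.$$
If $e$ is hidden, then $V\le q^3\kappa_i^2E_t(j)\le\gamma^2q^{-5}$.

Given $\rho$ and the past, $z_{t'}$ is fixed and $q\xi_{t'}$ is a standard Gaussian. So $\mathbb E\,e^{aM-a^2V/2}=1$ for all real $a$. For each fixed $V_0$, Markov's inequality gives
$$\Pr\big[|M|>q^2\sqrt{2V_0},\ V\le V_0\big]\le2e^{-q^4}.$$
Let $\mathcal B$ be the union of these events over all $t,e,\omega$ and all $V_0=2^{-p}q^{-5}$ with $0\le p\le\lceil\log_2n\rceil$. Then $\Pr[\mathcal B]\le\eta$.

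Outside $\mathcal B$, choose $p$ with $\gamma^2\le2^{-p}\le2\gamma^2$. This gives $|M|\le2\gamma/\sqrt q$, and so $|M-V/2|\le\gamma/4$. Any two values of $\rho_e$ thus have likelihoods within a factor $e^{\gamma/2}$. The claim follows from Bayes' rule. ∎

We will apply the lemma to cells that are chosen adaptively. A *test* is either never run, or is run in some round $t$ on a cell $(r,j)$ hidden at that round. It has a *target*, which is a bucket of row $r$ or a different cell of row $r$. Whether it is run in round $t$, and if so its cell and target, must be determined by $\mathcal F_t$. It *passes* if $h_r(j)$ equals the target bucket, or the bucket of the target cell.

A family of tests is *proper* in an execution if no tested cell occurs in another test, either as its cell or as its target.

**Lemma 5.2.** *For a family of $N$ tests and any $a>0$,*
$$\Pr[\text{the family is proper and at least }a\text{ tests pass}]\le\Pr[\operatorname{Bin}(N,3/b)\ge a]+b\eta.$$

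*Proof.* Order the tests by round, breaking ties by index. Let $X_p$ indicate that the $p$th test passes and its cell occurs in no earlier test.

The event that the $p$th test is run in round $t$, on a cell $e$ that occurs in no earlier test, belongs to $\mathcal F_t$. On this event, the target bucket and $X_1,\dots,X_{p-1}$ are determined by $\mathcal F_t$ and $\rho_{-e}$. Applying Lemma 5.1 and summing over $t$ and $e$ gives
$$\Pr[X_p=1\mid X_{<p}]\le2/b+\Pr[\mathcal B\mid X_{<p}].$$
By Doob's inequality, the last term ever exceeds $1/b$ with probability at most $b\eta$. Set the $X_p$ to zero from the first such index on. Their sum is then dominated by $\operatorname{Bin}(N,3/b)$. ∎

**The lists.** Fix a round $t$ and write $v=v_t$. For each level $i$ we build a list $\mathcal L_i$. In each round $t'\le t$, append the keys not yet listed that have $E_{t'+1}(j)>\tau_i$. In round $t$, also append all remaining keys with $v[j]^2>200/b$. Ties are broken by key number. The lists have these properties:

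- $|\mathcal L_i|\le m/\tau_i+b/200\le b\Delta_i/100$.
- The keys appended in round $t'$, and their positions, are determined by $\mathcal F_{t'}$. Their cells in $R_i,\dots,R_L$ are hidden at that round.
- An unlisted key has $|v[j]|\le15/\sqrt b$, and its cells in $R_i$ are hidden at round $t$. In particular, $S_i\subseteq\mathcal L_i$ for $1\le i<L$.

Finally, two fixed keys collide in $q$ or more rows of $R_i$ with probability at most $(g/b)^q$, which is negligible. We may therefore assume that
$$\text{any two keys collide in fewer than }q\text{ rows of each }R_i.\tag{3}$$

### 5.3 Accuracy

**Lemma 5.3.** *With probability at least $1-\delta/3$, all levels are accurate in all rounds.*

*Proof.* Fix $t$ and $i$. We split the sum in (2) into listed and unlisted keys.

*Listed keys.* Fix a key $j$. For each $r\in R_i$ and each position of $\mathcal L_i$ that holds a key $j'\ne j$, test cell $(r,j')$ against $(r,j)$ in the round when $j'$ is listed. This is a proper family of at most $gb\Delta_i/100$ tests. By Lemma 5.2 and the Chernoff bound, except with negligible probability,
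$$j\text{ has fewer than }g\Delta_i/4\text{ collisions with listed keys in the rows of }R_i.\tag{4}$$

*Unlisted keys.* Let $u[j]=w_i[j]$ if $j$ is unlisted and $|w_i[j]|\le|v[j]|$, and let $u[j]=0$ otherwise. Fix $r\in R_i$ and $\beta\in[b]$, and consider
$$Z=\sum_ju[j]\,s_r(j)\,\mathbf 1\{h_r(j)=\beta\}.$$
Let $\mathcal G_j$ be generated by $\mathcal F_t$, all rows other than $r$, and the cells $(r,1),\dots,(r,j)$. The vector $u$ is determined by $\mathcal G_0$. Except with probability $nb\eta$, we have $\Pr[\mathcal B\mid\mathcal G_j]\le1/(nb)$ for all $j$.

On that event, Lemma 5.1 controls the $j$th term given $\mathcal G_{j-1}$. Its mean has magnitude at most $|u[j]|(\gamma_{t,(r,j)}+2/n)/b$, and its second moment is at most $4u[j]^2/b$. Over the unlisted keys,
$$\sum_j\gamma_{t,(r,j)}^2\le m/\tau_i+1\le b\Delta_i.$$
By Cauchy–Schwarz, the conditional means sum to at most $\sqrt{\Delta_i/b}+2/b$ in magnitude.

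Apply Freedman's inequality with $B=30/\sqrt b$, $V_0=4/b$ and $a=25q/\sqrt b$. Except with negligible probability, $|Z|\le(25q+2+\sqrt{\Delta_i})/\sqrt b$.

*Combining the two.* Take a union bound over all these events, and argue by downward induction on $i$. We have $|w_i|\le|v|$ entrywise, trivially for $i=L$ and by Lemma 3.2 otherwise. Removing the term of key $j$ changes $Z$ by at most $15/\sqrt b$. So for $r\in R_i$,
$$|y_r[j]-v[j]|\le\frac{26q+\sqrt{\Delta_i}}{\sqrt b}+\sum_{j'\in\mathcal L_i\setminus\{j\}:\ h_r(j')=h_r(j)}|w_i[j']|.\tag{5}$$

In case (b), by (4), the sum in (5) has fewer than $\Delta_i$ terms in all but $g/4$ rows. For $i=L$ it is then empty, and the error is at most $30q/\sqrt b$. For $i<L$, the error is at most $27q\Delta_i/\sqrt b+3\Delta_i\theta_i\le4\Delta_i\theta_i$. These bounds equal $\theta_{i-1}$ when $i\ge2$. When $i=1$, they are at most $\theta_0$ by Lemma 4.2.

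In case (a), let $n_{j'}$ count the rows of $R_1$ in which the listed key $j'$ collides with $j$. By (3), (4) and Cauchy–Schwarz, the sums in (5) total at most
$$\sum_{j'}n_{j'}|v[j']|\le\Big(\sum_{j'}n_{j'}^2\Big)^{1/2}\le\tfrac12\sqrt{qg\Delta_1}$$
over all rows. So at most $g/4$ of them exceed $2\sqrt{q\Delta_1/g}\le2q^{-4}$. The first term in (5) is also at most $2q^{-4}$, and $4q^{-4}\le\theta_0$. ∎

### 5.4 Counting chains

**Lemma 5.4.** *With probability at least $1-\delta/3$, all levels are spread in all rounds.*

*Proof.* Fix $t$. Regard a bucket $(r,\beta)$ as a dummy key that collides, in row $r$ only, with the keys hashed to $\beta$. For $0\le p<p'\le L$, a *chain* from layer $p$ to layer $p'$ is a sequence
$$j_p,\ r_{p+1},\ j_{p+1},\ \dots,\ r_{p'},\ j_{p'}$$
with these properties:

- For each $a$, we have $r_a\in R_a$, and $j_{a-1}$ collides with $j_a$ in row $r_a$. We call this *link $a$*.
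- Each of the $u=p'-p-1$ *inner keys* $j_a$ lies in $S_a$.
- The start $j_p$ is any key. The end $j_{p'}$ is a bucket or, if $p'<L$, any key.

For $r\in R_i$, the sum in Definition 3.1 counts the chains from keys of $S_0$ in layer $0$ to the bucket $(r,\beta)$. We bound it by the maximal disjoint family method [15].

*There are few disjoint chains.* Fix two endpoints and their layers. We claim that, except with negligible probability, they are not joined by $q$ distinct chains whose sets of inner keys are pairwise disjoint. For $u=0$ this follows from (3), so let $u\ge1$.

Describe a chain by its rows and by the position of each inner key $j_a$ in $\mathcal L_a$. At most $L-1$ rows are free, because a bucket endpoint fixes the last row. By Lemma 4.2, the number of descriptions is
$$D\le g^{L-1}\Pi\,(b/100)^u\le(b/9)(b/100)^u.$$

Fix $q$ descriptions. Each link has one or two inner ends. Test the cell, in the row of that link, of the inner end that is listed last, in the round when it is listed. The target is the other end of the link. Skip the test if a position is empty or the two ends coincide. The tested cell is hidden, because it lies in $R_a$ and its key is being appended to $\mathcal L_{a-1}$ or $\mathcal L_a$.

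If the descriptions yield $q$ disjoint chains, then all $q(u+1)$ tests pass. They are also proper. Indeed, let $j^*$ be the key tested at link $a$ of one chain. The only other tests in $R_a$ belong to link $a$ of the other chains. An end of such a link is either an inner key of another chain or a common endpoint. A common endpoint is also the other end of our own link. In both cases it differs from $j^*$.

By Lemma 5.2, the claim fails with probability at most
$$D^q\big((3/b)^{q(u+1)}+b\eta\big)\le3^{-q}+e^{q^3}b\eta,$$
where we used $D\le b^q\le e^{q^2}$. This is negligible, so we may assume the claim for all rounds and endpoints.

*There are few chains.* Let $N_u$ be the largest number of chains with $u$ inner keys between two endpoints. Then $N_0\le q$. For $u\ge1$, a maximal disjoint family has fewer than $qu$ inner keys. Every chain with the same endpoints contains one of them in one of its $u$ inner layers. Cutting the chain there gives
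$$N_u\le qu^2\max_{u'+u''=u-1}N_{u'}N_{u''}.$$
Since $u\le q$, induction yields $N_u\le q^{4u+1}$. The sum in Definition 3.1 is therefore at most $|S_0|N_{i-1}\le q^{4i-2}$. ∎

## 6 Attack Strategy

**Theorem 6.1.** *Let*
$$T_0=\min_{J\in\mathbb Z_{\ge0}}d^{1+1/(J+1)}(\ell+1)^J.$$
*Suppose that $d\ge C$ and $n\ge C(k+d^2)$ for a large constant $C$. There is an analyst that makes $O(T_0\ln^5d)$ queries and causes every estimator to err with probability at least $9/10$.*

**Parameters.** Let $J$ attain the minimum. Then $T_0\le d^2$. If $J\ge1$, comparison with $J-1$ gives $(\ell+1)^{J(J+1)}\le d$. In every case, $J^2\le\log_2d$ and $T_0\ge d(\ell+1)^{2J}$.

Fix disjoint sets of keys: a set $H$ of $80k$ targets, and pools $Q_1,\dots,Q_{J+1}$. For a large constant $C_0$, the pool sizes $P_i$ and radii $B_i$ are
$$P_i=\Big\lceil\frac{C_0T_0}{(\ell+1)^{2i}}\Big\rceil,\qquad B_i=1000J(\ell+1)^i\qquad(1\le i\le J),$$
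$$P_{J+1}=\lceil C_0d\ln d\rceil,\qquad B_{J+1}=\sqrt{2000\,T_0/d}.$$
The pools contain $O(d^2)$ keys in total, and
$$P_i\ge C_0d,\qquad\prod_{i\le J}\frac d{P_i}\le C_0^{-J}\,\frac{T_0}{d^2},\qquad P_iB_i^2=O(T_0\ln d).\tag{6}$$
Let $\mathcal X_i=\{x\in\mathbb R^{Q_i}:\|x\|_1\le B_i,\ \|x\|_2\le2^{-i}\}$.

**Construction of a kernel vector.** Let $A$ be the $d\times n$ sketching matrix, $A_i$ its submatrix on $Q_i$, and $\mathbf e_j$ the $j$th unit vector. The columns $a$ of $A$ are independent, have $\ell$ nonzero entries $\pm1$, and satisfy $\mathbb E\,aa^\top=I/b$.

Call $j\in H$ *cancellable* if $A(\mathbf e_j+\sum_ix_i^*)=0$ for some $x_i^*\in\mathcal X_i$.

**Lemma 6.2.** *Each $j\in H$ is cancellable with probability at least $0.99$.*

*Proof.* Let $y_0=A\mathbf e_j$, so that $\|y_0\|_1=\|y_0\|_2^2=\ell$. For $1\le i\le J$, set
$$x_i^*=-\frac b{P_i}A_i^\top y_{i-1},\qquad y_i=y_{i-1}+A_ix_i^*.$$
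The matrix $A_i$ is independent of $y_{i-1}$. For fixed $y$, the vector $b\,a\langle a,y\rangle$ has mean $y$ and expected squared norm $d\|y\|_2^2$. Averaging $P_i$ independent copies gives
$$\mathbb E\|y_i\|_2^2\le\frac d{P_i}\,\mathbb E\|y_{i-1}\|_2^2,\qquad\mathbb E\|x_i^*\|_2^2=\frac b{P_i}\,\mathbb E\|y_{i-1}\|_2^2\le C_0^{-i}.$$
Since $\mathbb E|\langle a,y\rangle|\le\|y\|_1/b$, we also have $\mathbb E\|x_i^*\|_1\le\mathbb E\|y_{i-1}\|_1$. Together with $\|y_i\|_1\le\|y_{i-1}\|_1+\ell\|x_i^*\|_1$, this gives $\mathbb E\|x_i^*\|_1\le(\ell+1)^i$.

The last pool cancels $y_J$ exactly. By the matrix Chernoff bound, $A_{J+1}A_{J+1}^\top\succeq\frac{P_{J+1}}{2b}I$ except with probability $d^{1-C_0/8}$. On this event, let $x_{J+1}^*$ be the shortest solution of $A_{J+1}x=-y_J$. Off the event, let it be $0$. Then
$$\|x_{J+1}^*\|_1^2\le P_{J+1}\|x_{J+1}^*\|_2^2\le2b\|y_J\|_2^2.$$
By (6), $\mathbb E\|x_{J+1}^*\|_1^2\le2T_0/d$ and $\mathbb E\|x_{J+1}^*\|_2^2\le2C_0^{-J-1}$.

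Apply Markov's inequality to each norm constraint. The total failure probability is at most $0.002+2\sum_{i\ge1}(4/C_0)^i+d^{1-C_0/8}\le0.01$. ∎

**Attack description.** Let $\Sigma$ be the diagonal covariance on the pools with variance $\sigma_i^2=1/(100(J+1)P_i)$ on $Q_i$. For each $j\in H$ and each $i$, the analyst runs a learner satisfying (1) on $\mathcal X_i$, with rate $\zeta_i=B_i\sigma_i\sqrt{|H|/T}$. Let $x^j$ be the sum of the current points of the $J+1$ learners of $j$. The analyst repeats the following $T=\lceil CT_0\ln^5d\rceil$ times.

1. Draw $j\in H$ uniformly, and draw $z\sim N(0,\Sigma)$.
2. With probability $1/2$ the round is a *check*, and $\nu=1$. Otherwise it is a *probe*, and $\nu$ is uniform in $[0,1]$.
3. Query $v=\nu\varepsilon(\mathbf e_j+x^j)+z$.
4. If the round is a probe and $j$ is reported, give each learner of $j$ the restriction of $\Sigma^{-1}z$ to its pool as a loss vector.

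**Analysis.** We have $\varepsilon\|\mathbf e_j+x^j\|_2\le\sqrt{2/3}$. Also $\|z\|_2^2\le1/50$, except with probability $(J+1)e^{-\Omega(d)}$. So all queries lie in the unit ball with probability $1-o(1)$, and the analyst stops if one does not. At a cost of $o(1)$ in probability, we analyze the process without this stopping rule. We extend the estimator arbitrarily to all sketches, with at most $4k$ keys per output.

Condition on $A$ and on the history of both parties before some round. Let $\psi_j(y)$ be the probability that the estimator now reports $j$ on sketch $y$, and let
$$\varphi_j(\nu)=\mathbb E_z\,\psi_j\big(A(\nu\varepsilon(\mathbf e_j+x^j)+z)\big).$$
Since $\sum_j\psi_j(y)\le4k$, the average of $\varphi_j(0)$ over $j\in H$ is at most $1/20$.

For cancellable $j$, fix a witness $x^{*j}=\sum_ix_i^*$ that depends only on $A$. Then $A(\mathbf e_j+x^j)=A(x^j-x^{*j})$, and $x^j-x^{*j}$ is supported on the pools. So $\varphi_j(\nu)$ is an expectation under a Gaussian on the pools with mean $\nu\varepsilon(x^j-x^{*j})$. Differentiating its density in $\nu$ and integrating over $[0,1]$ gives
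$$\varphi_j(1)-\varphi_j(0)=\varepsilon\,\mathbb E\big[\mathbf 1\{j\text{ is reported}\}\,\langle\Sigma^{-1}z,\ x^j-x^{*j}\rangle\ \big|\ j,\text{ probe}\big].\tag{7}$$
The quantity inside the expectation is the increase in regret of the learners of $j$ against $x^{*j}$.

Let $N$ count the checks in which the chosen key is reported. Let $\mathrm{Reg}$ be the total regret of the learners of all cancellable keys. Average (7) over $j$, bound $\varphi_j(1)$ by $1$ for the other keys, and sum over the rounds. With Lemma 6.2, this gives
$$\mathbb EN\le\frac T{40}+\frac T{200}+\varepsilon\,\mathbb E\,\mathrm{Reg}.$$

The restriction of $\Sigma^{-1}z$ to $Q_i$ has expected squared $\ell_\infty$ norm $O(\ln d/\sigma_i^2)$. By (1), (6) and $\varepsilon^2|H|=80$,
$$\varepsilon\,\mathbb E\,\mathrm{Reg}\le\varepsilon\sum_iO\Big(\frac{B_i\ln d\,\sqrt{|H|T}}{\sigma_i}\Big)=O\Big(\sqrt{TT_0\,(J+1)^3\ln^3d}\Big)\le\frac T{100}.$$
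Hence $\mathbb EN\le0.04T$.

With probability $1-o(1)$ there are at least $0.45T$ checks. Each has $v[j]=\varepsilon$, so an estimator that never errs must report $j$ in all of them. By Markov's inequality, this happens with probability at most $0.04/0.45+o(1)<1/10$. This proves Theorem 6.1. ∎

## 7 Proof of Theorem 1.1

We apply Theorem 4.1 with $\delta=1/3$ and $m\le d^2$. Then $q=O(\ln d)$, and $\tilde\ell\ge\ell^{0.9}$ when $C$ and $d$ are large.

For the first part, the choices $J=0$ and $J=1$ in Theorem 6.1 give $m^*=\widetilde O(\min\{d^2,\ell d^{3/2}\})$. Theorem 4.1(a) gives $m^*=\widetilde\Omega(d\ell^2)$. So $m^*=\widetilde\Omega(d^2)$ exactly when $\ell=\widetilde\Omega(\sqrt d)$.

For the second part, the choice $J+1=\big\lceil\sqrt{\ln d/\ln(\ell+1)}\,\big\rceil$ gives
$$m^*\le O(\ln^5d)\cdot d\,\exp\Big(2\sqrt{\ln d\,\ln(\ell+1)}\Big).$$
If $\ell\le\sqrt b$, then Theorem 4.1(b) and the AM–GM inequality give
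$$m^*\ge\Big\lfloor b\tilde\ell\,\exp\Big(\sqrt{2\ln b\,\ln\tilde\ell}\Big)\Big\rfloor.$$
Here $\ln b\ge\frac23\ln d$ and $b\tilde\ell\ge d\ell^{-0.1}$, so $c=\Omega(1)$. If $\sqrt b<\ell\le b$, then $\ell\ge d^{1/3}$ and Theorem 4.1(a) gives $m^*\ge\lfloor d\ell^{1.7}\rfloor$, so again $c=\Omega(1)$.

Finally, suppose that $\ln\ell$ is $\omega(\ln\ln d)$ and $o(\ln d)$. Then $\ln b\sim\ln d$ and $\ln\tilde\ell\sim\ln\ell$, and the two displayed bounds give $\sqrt2-o(1)\le c\le2+o(1)$. ∎

## References

[1] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[2] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, U. Stemmer. On the robustness of CountSketch to adaptive inputs. ICML 2022. arXiv:2202.13736.

[3] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. NeurIPS 2020.

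[4] E. Cohen, J. Nelson, T. Sarlós, U. Stemmer. Tricking the hashing trick: A tight lower bound on the robustness of CountSketch to adaptive inputs. AAAI 2023. arXiv:2207.00956.

[5] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[6] S. Ahmadian, E. Cohen, U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345.

[7] E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.

[8] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.

[9] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

[10] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

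[11] E. Cohen, M. Singhal, U. Stemmer. Breaking the quadratic barrier: Robust cardinality sketches for adaptive queries. arXiv:2502.05723.

[12] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[14] A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: Optimizing time and measurements. STOC 2010.

[15] J. Spencer. Counting extensions. *J. Combinatorial Theory A*, 1990.

[16] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[18] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.
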